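\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathcal{P}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\begin{center}
{\LARGE\bf Blocking Wythoff games beyond finite automata:\\
\vskip .1in
base $5/2$ and undecidability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip .2in
\begin{abstract}
In Larsson's game $W^k$, the moves are those of Wythoff's game, and the
opponent may block $k-1$ options before each move. For $k\le 3$, the set
$\PP_k$ of losing positions is recognized by a finite automaton in the
Fibonacci numeration system, so its first-order properties are decidable.

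We solve $W^{11}$ using the rational base $5/2$, and prove that
multiplication is first-order definable in $\langle\N,+,\PP_{11}\rangle$.
The theory of this structure is therefore undecidable, although the game can
be played optimally in polynomial time.

We also solve $W^4$ and $W^7$. The set $\PP_4$ is recognizable in the Pell
system, whereas $\PP_7$ and $\PP_{11}$ are not recognizable in any abstract
numeration system with a regular language. Larsson's conjecture on the slopes
of the losing positions follows for $k=4,7,11$.
\end{abstract}

\section{Introduction}

A position of Wythoff's game is a pair $(x,y)\in\N^2$. A move decreases one
coordinate, or decreases both by the same amount, and a player with no move
loses. Larsson \cite{Larsson} introduced the variant $W^k$ in which, before
each move, the opponent may forbid up to $k-1$ options for that move only.
The set $\PP_k$ of its $\PP$-positions (those lost by the player about to
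move) is determined by the rule
\begin{equation}\label{eq:rule}
 (x,y)\in\PP_k \iff \text{fewer than $k$ options of $(x,y)$ belong to $\PP_k$}.
\end{equation}

Larsson solved $W^2$ and $W^3$. For $4\le k\le 20$, he conjectured that the
$\PP$-positions with $x\le y$ follow finitely many asymptotic slopes, which he
estimated by computer. He predicted a single slope in four of these cases:
$1+\sqrt2$ for $k=4$, and $5/2$ for $k=7,11,14$. Cook, Larsson and Neary
\cite{CLN} then described experimentally the patterns that appear for large
$k$. We know of no published solution of a game $W^k$ with $k\ge4$.

Renard and Rigo \cite{RR}, continuing \cite{MRRW}, brought automata into this
subject. They encoded $\PP_2$ and $\PP_3$ in the Fibonacci numeration system,
where addition is also recognizable. Every first-order statement about
$\langle\N,+,\PP_2\rangle$ or $\langle\N,+,\PP_3\rangle$ can then be submitted
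to the prover {\tt Walnut} \cite{Shallit}. In this way they reproved Larsson's
results and showed that neither game has a redundant move. Their method treats
one value of a parameter at a time, and they suggest using the size of the
resulting automata to measure the complexity of a game.

It is natural to ask whether every $W^k$ can be treated in this way, perhaps
with another numeration system or another decision procedure. Our main result
is that this is impossible.

\begin{theorem}\label{thm:main}
Multiplication is first-order definable in $\langle\N,+,\PP_{11}\rangle$. In
particular, the first-order theory of this structure is undecidable.
\end{theorem}

The proof starts from a complete solution of $W^{11}$, which rests on the
following sequence.

\begin{definition}\label{def:t}
Let $t_n=0$ if $0\le n\le 6$ or $n=14$. For every other $n\in\N$, let
\[
 t_n=\begin{cases}
 1-t_m,&\text{if $n=\lceil 5m/2\rceil$ for some $m\in\N$;}\\
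 1,&\text{otherwise.}
 \end{cases}
\]
\end{definition}

For instance, we will see that, for $n\ge7$, the position $(2n+7,5n+7)$ is in
$\PP_{11}$ exactly when $t_n=1$. The same method solves $W^4$ and $W^7$, and
the three solutions have the following consequences.

\begin{theorem}\label{thm:three}
Let $(x,y)$ range over the positions of $\PP_k$ with $2\le x\le y$.
\begin{enumerate}
\item If $k=4$, then $y=(1+\sqrt2)x+O(1)$.
\item If $k=7$, then $y=\frac52x+O(\log x)$.
\item If $k=11$, then $y=\frac52x+O(1)$.
\end{enumerate}
The set $\PP_4$ is recognizable in the Pell numeration system. Neither $\PP_7$
nor $\PP_{11}$ is recognizable in an abstract numeration system with a regular
language.
\end{theorem}

Undecidability results for heap games were already known
\cite{Fink,LW,FFLG}. They concern classes of games in which the rules can be
chosen so as to simulate a computation. In Theorem~\ref{thm:main} nothing is
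chosen: it concerns a single game from the literature, with Wythoff's moves,
which can be played optimally in polynomial time
(Corollary~\ref{cor:poly}). In another direction, Murakami and Miyadera
\cite{MM} recently added moves to Wythoff's game and obtained a slope equal to
a Salem number. Their $\PP$-positions are still generated by a morphism.

In Section~\ref{sec:scan}, we turn \eqref{eq:rule} into an operation on short
words. Sections~\ref{sec:4}, \ref{sec:7} and~\ref{sec:11} apply it to $W^4$,
$W^7$ and $W^{11}$. In Section~\ref{sec:logic}, we study the repetitions in
$(t_n)_{n\ge0}$, complete the proof of Theorem~\ref{thm:three}, and prove
Theorem~\ref{thm:main}. The finite computations are recorded in tables and can
be checked by hand.

\section{Computing the $\PP$-positions column by column}\label{sec:scan}

Fix $k$. As $\PP_k$ is symmetric, it is determined by the sets
\[
 C_x=\{y\ge x\mid (x,y)\in\PP_k\}.
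\]
As in \cite{Larsson,CLN}, we count $\PP$-positions along the three directions
of play. The {\em loads} of row $y\ge x$ and of diagonal $z\ge0$ before column
$x$ are
\[
 h_x(y)=\#\{x'<x\mid y\in C_{x'}\},\qquad
 d_x(z)=\#\{x'<x\mid x'+z\in C_{x'}\}.
\]
The {\em weight} of $y$ in column $x$ is $h_x(y)+d_x(y-x)$. By symmetry,
column $x$ contains exactly $h_x(x)$ $\PP$-positions below $(x,x)$. Hence
\eqref{eq:rule} says that $C_x$ is produced by the following {\em scan}.
\begin{quote}
Start with a {\em credit} of $k-h_x(x)$ and visit $y=x,x+1,\ldots$ in order.
Whenever the weight of $y$ is strictly less than the current credit, select
$y$ and decrease the credit by one.
\end{quote}

From now on, $k$ is $4$, $7$ or $11$, and $\eta$ is respectively $1$, $2$ or
$3$. We call $x$ {\em light} if $h_x(x)=\eta$, and {\em heavy} if
$h_x(x)=\eta+1$. The initial credit is $k-\eta$ in a light column and
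$k-\eta-1$ in a heavy one.

\begin{definition}
Let $b>x$. Column $x$ has {\em profile} $(H,D)$ with {\em base} $b$ if
\[
 h_x(y)\in\{\eta,\eta+1\}\ \text{ for } x\le y<b,\qquad
 d_x(z)\ge k-2\eta\ \text{ for } 0\le z<b-x,
\]
and $H$, $D$ are the words given by $H_i=h_x(b+i)$ and $D_i=d_x(b-x+i)$ for
$i\ge0$.
\end{definition}

\begin{lemma}\label{lem:step}
Suppose that column $x$ has profile $(H,D)$ with base $b$. Then the scan
selects no row below $b$, and row $b+i$ has weight $H_i+D_i$.

Add $1$ to $H_i$ and to $D_i$ for each selected row $b+i$. Suppose that, for
some $s\ge1$, the first $s$ letters of $H$ now lie in $\{\eta,\eta+1\}$ and
the first $s-1$ letters of $D$ are at least $k-2\eta$. Then deleting these
letters gives a profile of column $x+1$ with base $b+s$.
\end{lemma}

\begin{proof}
The credit is at most $k-\eta$, and each row below $b$ has weight at least
$\eta+(k-2\eta)$. The additions turn the loads before column $x$ into the
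loads before column $x+1$. Finally, in column $x+1$, row $b+s$ lies on
diagonal $(b-x)+(s-1)$.
\end{proof}

The $s$ deleted letters of $H$ form the {\em output} of the step. When the
lemma is applied repeatedly, a row that has fallen below the base is never
selected again. Thus the outputs tell us which later columns are light and
which are heavy: the process reads its own output after a delay.

We use the following standard terminology. An {\em abstract numeration system}
represents $n$ by the $(n+1)$st word, in radix order, of an infinite language,
which we always assume to be regular. A relation on $\N$ is {\em recognizable}
if a finite automaton accepts its tuples of representations, padded to equal
length. The order is recognizable, and recognizable relations are closed under
first-order definitions. The set of heavy integers is definable from $<$ and
$\PP_k$, so we have the following fact.

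\begin{lemma}\label{lem:heavy}
If $\PP_k$ is recognizable in an abstract numeration system, then so is the
set of heavy integers.
\end{lemma}

\section{A morphic characterization for $W^4$}\label{sec:4}

Consider the morphism and the infinite word
\[
 \mu:\ \mathtt a\mapsto\mathtt{aba},\quad \mathtt b\mapsto\mathtt a,\quad
 \mathtt c\mapsto\mathtt{aca},\qquad\qquad
 \mathbf u=\mathtt{caa}\,\mu(\mathtt{caa})\,\mu^2(\mathtt{caa})\cdots.
\]
Give the letters the widths $\|\mathtt a\|=2$, $\|\mathtt b\|=1$,
$\|\mathtt c\|=3$, and extend $\|\cdot\|$ additively to words.

\begin{theorem}\label{thm:W4}
In $W^4$, the sets $C_0,\ldots,C_4$ are $\{0,1,2,3\}$, $\{1,4,5\}$,
$\{3,6,7\}$, $\{8,9\}$, $\{6,10,11\}$. The other columns are as follows. For
a prefix $v\ell$ of $\mathbf u$ ending with the letter $\ell$, put $x=5+\|v\|$
and $b=12+\|\mu(v)\|$. Then
\[
\begin{array}{c|lll}
\ell & C_x & C_{x+1} & C_{x+2}\\ \hline
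\mathtt a & b+\{0,1,2\} & b+\{2,3,4\} & \\
\mathtt b & b+\{0,1\} & & \\
\mathtt c & b+\{0,1,2\} & b+\{3,4\} & b+\{3,5,6\}
\end{array}
\]
\end{theorem}

\begin{proof}
Five scans give $C_0,\ldots,C_4$. After them, the loads of rows $5,\ldots,11$
form the word $1211111$, and column $5$ has profile $X=(0^\omega,10^\omega)$
with base $12$. Lemma~\ref{lem:step} gives the steps in Table~\ref{tab:4}.

\begin{table}[htb]
\[
\begin{array}{c|ll|l|l|l|c}
\text{profile}&H&D&\text{column}&\text{selected }i&\text{output}&\text{next}\\ \hline
X&0&1&\text{light}&0,1,2&11&Y\\
 & & &\text{heavy}&0,1&11&X\\
Y&1&11&\text{light}&0,1,2&211&X\\
 & &  &\text{heavy}&1,2&1&Z\\
Z&11&121&\text{light}&0,2,3&2111&X
\end{array}
\]
\caption{Steps for $W^4$. The words $H$ and $D$ continue with $0^\omega$.}
\label{tab:4}
\end{table}

Identify $\mathtt a,\mathtt b,\mathtt c$ with the blocks of loads $11$, $2$,
$121$. Reading one of these blocks from $X$ leads back to $X$, and the selected
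rows are those in the statement. The respective outputs are
\[
 11211=\mathtt{aba},\qquad 11=\mathtt a,\qquad 1112111=\mathtt{aca}.
\]
The loads waiting to be read initially form the word $\mathtt{caa}$. Each
round removes the first block and appends its image under $\mu$. So the
process never stops, and the blocks that it reads form $\mathbf u$.
\end{proof}

The Pell numeration system is the greedy system built on $U_0=1$, $U_1=2$ and
$U_{i+2}=2U_{i+1}+U_i$. Its characteristic polynomial is the minimal polynomial
of the Pisot number $1+\sqrt2$. Hence, for any finite set of digits, a finite
automaton can check whether a digit string and a greedy representation have the
same value \cite{FS,BH}. In particular, addition is recognizable.

\begin{corollary}\label{cor:W4}
The set $\PP_4$ is recognizable in the Pell system, so the first-order theory
of $\langle\N,+,\PP_4\rangle$ is decidable. Moreover, $y-(1+\sqrt2)x$ is
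bounded for $y\in C_x$.
\end{corollary}

\begin{proof}
By induction, $\|\mu^i(\mathtt a)\|=U_{i+1}$, $\|\mu^i(\mathtt b)\|=U_i$ and
$\|\mu^i(\mathtt c)\|=U_i+U_{i+1}$. The prefixes $v\ell_0$ of $\mathbf u$ are
exactly those given by
\[
 v=\mathtt{caa}\,\mu(\mathtt{caa})\cdots\mu^{n-1}(\mathtt{caa})\;
 \mu^n(v_n)\cdots\mu(v_1)\,v_0\qquad(n\ge0),
\]
where the $\ell_i$ are letters, $v_n\ell_n$ is a prefix of $\mathtt{caa}$, and
$v_i\ell_i$ is a prefix of $\mu(\ell_{i+1})$ for $i<n$. These sequences of
pairs $(v_i,\ell_i)$ form a regular language. Taking widths gives
\[
 x=5+\sum_i c_iU_i,\qquad b=12+\sum_i c_iU_{i+1},
\]
where the digits $c_i$ are bounded and, for each choice of $\ell_0$, the digit
strings range over a regular language. So, for each letter $\ell_0$, the set
of pairs $(x,b)$ is recognizable. By Theorem~\ref{thm:W4}, so is $\PP_4$. The
last claim follows from the convergence of
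$\sum_i|U_{i+1}-(1+\sqrt2)U_i|$.
\end{proof}

\section{A recursive characterization for $W^7$}\label{sec:7}

Above the main diagonal, the $\PP$-positions of $W^7$ form two bands. The outer
one is periodic; it is an instance of the ``skin'' observed in \cite{CLN}. The
inner one is displaced each time it meets a heavy column. Define
\begin{equation}\label{eq:e}
 e_0=26,\qquad e_{j+1}=5\left\lceil\frac{e_j-j}{2}\right\rceil+1,
 \qquad p_j=\frac25(e_j-1)+j.
\end{equation}
Thus $(e_j)_{j\ge0}=26,66,166,411,1021,\ldots$ and
$(p_j)_{j\ge0}=10,27,68,167,412,\ldots$. An induction gives
$e_j\ge26\cdot2^j$. It follows that $e_{j+1}/e_j\to5/2$ and $e_j-p_j\ge16$.
Also, $p_{j+1}=e_j+1$ if $e_j-p_j$ is even, and $p_{j+1}=e_j+2$ otherwise.

\begin{theorem}\label{thm:W7}
The first ten columns of $W^7$ are
\[
\begin{array}{r|l@{\qquad}r|l}
x&C_x&x&C_x\\ \hline
0&0,1,2,3,4,5,6&5&7,11,15,16,17\\
1&1,2,3,4,7,8&6&10,13,18,19,20\\
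2&2,5,6,9,10&7&16,20,21,22\\
3&4,7,8,11,12&8&14,18,23,24,25\\
4&9,13,14,15&9&12,17,25,26,27
\end{array}
\]
The heavy integers $x\ge10$ are exactly the $e_j$. For $p_j\le x<p_{j+1}$, put
$i=x-p_j$ and $q=\lfloor5i/2\rfloor$. Then $C_x=I_x\cup O_x$, where
$O_x=\lfloor5x/2\rfloor+\{3,4,5\}$ and
\[
 I_x=e_j-7+\begin{cases}
 \{0,2\},\ \{3,4\},\ \{5,7\},\ \{7,9\},&\text{for $i=0,1,2,3$ respectively;}\\
 \{q-2,q+2\},&\text{if $i\ge4$ and $x<e_j$;}\\
 \{q-2\},&\text{if $x=e_j$ and $i$ is even;}\\
 \{q+2\},&\text{if $x=e_j$ and $i$ is odd;}\\
 \{q-5,q-2\},&\text{if $x=e_j+1$.}
 \end{cases}
\]
\end{theorem}

\begin{proof}
The first ten columns are obtained by scanning. We then run a modified process,
in which the contributions of all the sets $O_x$, $x\ge10$, are added to the
loads in advance. Rows $10,\ldots,18$ have load $2$, and column $10$ has base
$19$ and profile
\[
 S_1=\bigl(1(21111)^\omega,\ 33\,2^\omega\bigr).
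\]
Every weight is now at least $3$, so a scan selects nothing once its credit has
fallen to $3$. The steps of this process are in Table~\ref{tab:7}.

\begin{table}[htb]
\[
\begin{array}{c|ll|l|l|l|c}
\text{profile}&H&D&\text{column}&\text{selected }i&\text{output}&\text{next}\\ \hline
S_1&1&33&\text{light}&0,2&222&S_2\\
S_2&111&3&\text{light}&0,1&22&S_3\\
S_3&1&3&\text{light}&0,2&22&S_4\\
S_4&2111&23&\text{light}&0,2&3&S_5\\
S_5&121&333&\text{light}&0,4&22&S_6\\
S_6&122111&3323&\text{light}&0,4&222&S_7\\
S_7&121&233&\text{light}&0,4&2&S_8\\
   &   &   &\text{heavy}&0&22&S_1\\
S_8&2122111&33323&\text{light}&1,5&2222&S_7\\
   &       &     &\text{heavy}&5&2&S_9\\
S_9&122121&333233&\text{light}&0,3&22222&S_1
\end{array}
\]
\caption{Steps for the inner band of $W^7$. The word $H$ continues with
$(21111)^\omega$, and $D$ continues with $2^\omega$.}
\label{tab:7}
\end{table}

Suppose that column $p_j$ has profile $S_1$ with base $b=e_j-7$, and that the
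rows in $[p_j,b)$ have load $2$. This holds for $j=0$. The process goes through
$S_1,\ldots,S_6$ and outputs one heavy integer, namely $b+7=e_j$. Until it
reaches column $e_j$, it then alternates between
\[
 S_7\ \text{ in column $p_j+6+2n$, with base $b+13+5n$,}
\]
\[
 S_8\ \text{ in column $p_j+7+2n$, with base $b+14+5n$.}
\]
Put $m=e_j-p_j\ge16$. If $m$ is even, the process returns to $S_1$ in column
$e_j+1$. If $m$ is odd, it returns to $S_1$, through $S_9$, in column $e_j+2$.
In both cases this is column $p_{j+1}$, the new base is
$b+5\lceil m/2\rceil=e_{j+1}-7$, and no other heavy integer has been output.
By induction, the modified process selects the sets $I_x$ of the statement.

We now show, by induction on $x\ge10$, that $C_x=I_x\cup O_x$. Put
$o_x=\min O_x$. Both $o_x$ and $o_x-x$ increase with $x$. So the sets $O_{x'}$
with $x'\ge x$ affect neither the credit of column $x$ nor its weights below
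$o_x$. The formula for $I_x$ gives $\max I_x\le\frac52(x-j)-4<o_x$. Hence the
true scan selects $I_x$ and reaches $o_x$ with credit $3$. From there on, only
$O_{x-1}$ contributes to the weights. On $O_x$, these are $1,0,0$ if $x$ is
even and $2,1,0$ if $x$ is odd. In both cases the scan selects $O_x$.
\end{proof}

\begin{corollary}\label{cor:W7}
In $W^7$, we have $y=\frac52x+O(\log x)$ for $y\in C_x$ and $x\ge2$. The set
$\PP_7$ is not recognizable in any abstract numeration system.
\end{corollary}

\begin{proof}
The elements of $I_x$ are $\frac52(x-j)+O(1)$, and $j=O(\log x)$. This gives
the first claim.

Suppose that $\PP_7$ is recognizable. By Lemma~\ref{lem:heavy}, the
representations of the $e_j$ form an infinite regular language. It contains all
the words $uv^nw$, $n\ge0$, for some $u,v,w$ with $v$ nonempty. Let $e_{j(n)}$
be the value of $uv^nw$.

In any regular language, the number of words preceding $uv^nw$ in radix order
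can be written $\mathbf aM^n\mathbf b$ with an integer matrix $M$ and integer
vectors $\mathbf a,\mathbf b$. To see this, count the accepting paths in a
deterministic automaton that compares two words. Applying this to the
numeration language and to the language of the $e_j$, we find that
$(e_{j(n)})_{n\ge0}$ and $(j(n))_{n\ge0}$ satisfy monic linear recurrences over
$\mathbb Z$. The same holds along any arithmetic progression of indices $n$.

Since $e_{j(n)}$ grows at most exponentially, $j(n)=O(n)$. By Kronecker's
theorem, the nonzero roots of the minimal polynomial of $(j(n))_{n\ge0}$ are
roots of unity. As $j(n)$ is strictly increasing, there are integers $N,g\ge1$
such that $j(N(n+1))=j(Nn)+g$ for all large $n$. Then
\[
 e_{j(N(n+1))}/e_{j(Nn)}\longrightarrow(5/2)^g .
\]
This limit must be a root of a monic integer polynomial, which is impossible.
\end{proof}

\section{A rational base characterization for $W^{11}$}\label{sec:11}

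In $W^7$, each heavy column creates one new heavy column. In $W^{11}$, heavy
columns are created periodically, and each of them cancels one later creation.
With $(t_n)_{n\ge0}$ as in Definition~\ref{def:t}, put
\[
 E=\{34\}\cup\{5n+7\mid t_n=1\}=\{34,42,47,52,57,62,67,72,82,\ldots\}.
\]
Distinct elements of $E$ differ by at least $5$. We have
$5m+7\in\{2n+6,2n+7\}$ exactly when $n=\lceil5m/2\rceil$, and
$34=2\cdot14+6$. So Definition~\ref{def:t} gives, for $n\ge7$,
\begin{equation}\label{eq:nor}
 t_n=1\iff 2n+6\notin E\ \text{ and }\ 2n+7\notin E.
\end{equation}

\begin{table}[htb]
\[
\begin{array}{r|l@{\qquad}r|l}
x&C_x&x&C_x\\ \hline
0&0,1,\ldots,10&10&11,22,25,26,27,32,33,34\\
1&1,2,\ldots,8,11,12&11&24,26,28,30,34,35,36\\
2&2,3,4,5,6,9,10,13,14&12&15,17,30,31,32,37,38,39\\
3&3,4,7,8,11,12,15,16&13&17,23,31,33,35,39,40,41\\
4&6,9,10,13,17,18,19&14&19,28,35,36,37,42,43,44\\
5&5,8,11,14,15,19,20,21&15&32,36,38,40,44,45,46\\
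6&12,13,16,17,22,23,24&16&27,34,40,41,42,47,48,49\\
7&9,14,15,18,20,24,25,26&17&33,41,43,45,49,50,51\\
8&16,20,21,22,27,28,29&18&29,37,45,46,47,52,53,54\\
9&18,21,23,25,29,30,31&19&34,39,46,48,50,54,55,56
\end{array}
\]
\caption{The first twenty columns of $W^{11}$.}\label{tab:11}
\end{table}

\begin{theorem}\label{thm:W11}
The first twenty columns of $W^{11}$ are given in Table~\ref{tab:11}. The set
of heavy integers $x\ge20$ is $E$. For $n\ge7$,
\begin{align*}
 C_{2n+6}&=5n+\bigl(A_n\cup\{15,16,17,22,23,24\}\bigr),\\
 C_{2n+7}&=5n+\bigl(B_n\cup\{16,18,20,24,25,26\}\bigr),
\end{align*}
where
\[
 (A_n,B_n)=\begin{cases}
 (\{7\},\{3,9\}),&\text{if }2n+6\in E;\\
 (\{3,7\},\{9\}),&\text{if }2n+7\in E;\\
 (\{3,7\},\{7,9\}),&\text{otherwise.}
 \end{cases}
\]
\end{theorem}

\begin{proof}
Table~\ref{tab:11} is obtained by scanning. For $\alpha\in\{3,4\}$ and
$\beta\in\{4,5\}$, let $T(\alpha,\beta)$ be the profile
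\[
 H=\alpha2333\ 22233\ 22221\ 11211\ 0^\omega,\qquad
 D=5\beta554\ 44444\ 44423\ 22222\ 1\,0^\omega.
\]
We prove by induction on $n\ge7$ that:
\begin{enumerate}
\item[(i)] column $2n+6$ has a profile $T(\alpha,\beta)$ with base $5n+2$;
\item[(ii)] for $20\le y\le 5n+2$, the load that row $y$ has reached is $4$ if
$y\in E$, and $3$ otherwise;
\item[(iii)] if $2n+6\in E$, then $\beta=5$.
\end{enumerate}
For $n=7$, count the entries of Table~\ref{tab:11}. Rows $20,\ldots,37$ have
load $3$, except that row $34$ has load $4$. Diagonals $0,\ldots,20$ have load
$5$, except that diagonals $5$ and $11$ have load $6$. The loads from row $37$
and from diagonal $17$ onwards form $T(3,5)$.

Assume (i)--(iii) for $n$, and label row $5n+i$ by $i$. By
Lemma~\ref{lem:step}, we can ignore the rows below the base. Row $2$ has weight
at least $8$ in both columns $2n+6$ and $2n+7$, so we can ignore it too.
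Table~\ref{tab:w} gives, for $i\ge3$, the row loads $h$, the diagonal loads $d$
and the weights $w$ in column $2n+6$.

\begin{table}[htb]
\small\setlength{\arraycolsep}{2.7pt}
\[
\begin{array}{c|cccccccccccccccccccccccc}
i&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18&19&20&21&22&23&24&25&26\\ \hline
h&2&3&3&3&2&2&2&3&3&2&2&2&2&1&1&1&2&1&1&0&0&0&0&0\\
d&\beta&5&5&4&4&4&4&4&4&4&4&4&2&3&2&2&2&2&2&1&0&0&0&0\\
w&2{+}\beta&8&8&7&6&6&6&7&7&6&6&6&4&4&3&3&4&3&3&1&0&0&0&0\\ \hline
w'&\ast&{\ge}8&8&8&7&7&6&7&7&6&6&6&7&5&6&4&4&3&3&3&3&2&1&0
\end{array}
\]
\caption{Two consecutive scans in $W^{11}$. The entry $\ast$ is $7$ if $2n+6$
is heavy, and $8$ otherwise.}\label{tab:w}
\end{table}

If $2n+6$ is light, the credit is $8$ and the scan selects
$3,7,15,16,17,22,23,24$. If it is heavy, the credit is $7$ and $\beta=5$, so
the scan selects the same rows except $3$.

Increase $h$ and $d$ at the selected indices. The weight of row $i$ in column
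$2n+7$ is the new value of $h$ at $i$ plus the new value of $d$ at $i-1$, where
$d=5$ at index $2$. This gives the line $w'$ of the table. The two columns are
not both heavy, so there are three cases.
\begin{itemize}
\item If both are light, the second scan begins by selecting $7$ and $9$.
\item If the first is heavy, it begins by selecting $3$ and $9$.
\item If the second is heavy, its credit is $7$ and it begins by selecting $9$.
\end{itemize}
In each case it leaves row $9$ with credit $6$, and then selects
$16,18,20,24,25,26$. This proves the formulas for $C_{2n+6}$ and $C_{2n+7}$.

After both scans, the three diagonals with indices $2,3,4$ have load at least
$5$. The row loads from index $2$ onwards, and the diagonal loads from index
$5$ onwards, are respectively
\[
 \alpha3333\ \ \alpha'2333\ 22233\ 22221\ 11211\ 0^\omega
 \qquad\text{and}\qquad
 5\beta'554\ 44444\ 44423\ 22222\ 1\,0^\omega.
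\]
Here $(\alpha',\beta')=(4,5)$ if both columns were light, and
$(\alpha',\beta')=(3,4)$ otherwise. So column $2n+8$ has profile
$T(\alpha',\beta')$ with base $5n+7$, which is (i). By \eqref{eq:nor}, we have
$\alpha'=3+t_n$, which gives (ii). If $\beta'=4$, then $2n+6$ or $2n+7$ is in
$E$, so $2n+8$ is not. This is (iii), and the induction is complete.
\end{proof}

In the base $5/2$ of Akiyama, Frougny and Sakarovitch \cite{AFS}, the
representation of $0$ is empty. For $n\ge1$, one writes $2n=5m+a$ with
$0\le a\le4$, and appends the digit $a$ to the representation of $m$. The
resulting language is not regular.

\begin{corollary}\label{cor:poly}
A finite automaton computes $t_n$ from the representation of $n$ in base $5/2$.
In $W^{11}$, we have $y=\frac52x+O(1)$ for $y\in C_x$. The outcome of a
position, and the list of its options in $\PP_{11}$, can be computed in time
polynomial in the number of binary digits of its coordinates.
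\end{corollary}

\begin{proof}
Let $n\ge15$ and $2n=5m+a$. Definition~\ref{def:t} says that $t_n=1-t_m$ if
$a\in\{0,1\}$, and $t_n=1$ otherwise. So an automaton need only remember the
value $m$ of the prefix read while $m\le14$, and the bit $t_m$ afterwards. The
representation of $n$ has $O(\log n)$ digits, so Theorem~\ref{thm:W11} gives a
polynomial-time membership test for $\PP_{11}$. It also confines $\PP_{11}$ to
two strips of slopes $5/2$ and $2/5$. A row, column or diagonal meets these
strips in a bounded number of positions, and each of them can be tested.
\end{proof}

Knowing the options in $\PP_{11}$ is enough to choose both moves and blocks
optimally. In the terminology of Rigo and Stipulanti \cite{RS}, the word
$\mathbf t=t_0t_1t_2\cdots$ is $\frac52$-automatic.

\section{About decidability}\label{sec:logic}

\subsection{Repetitions in the word $\mathbf t$}

Apart from its initial values, $\mathbf t$ is built like a Toeplitz word: the
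holes of a periodic pattern are filled with the complement of the word itself.
The desubstitution argument below is of the kind used for Toeplitz words by
Cassaigne and Karhum\"aki \cite{CK}. Put
\[
 \theta=5/2,\qquad \gamma=\frac{\log5}{\log\theta}=1.756\ldots,\qquad
 \psi(m)=\lceil5m/2\rceil.
\]
The image of $\psi$ consists of the integers congruent to $0$ or $3$ modulo
$5$, and $\psi(m+2)=\psi(m)+5$. For $L\in\N$, let
\[
 G(L)=\{d\in\N\mid t_x\cdots t_{x+L-1}=t_{x+d}\cdots t_{x+d+L-1}
 \text{ for infinitely many }x\}.
\]

\begin{lemma}\label{lem:rep}
If $j\ge0$ and $12\,\theta^j\le L<12\,\theta^{j+1}$, then
$5^{j+5}\N\subseteq G(L)\subseteq5^j\N$.
\end{lemma}

\begin{proof}
We first show, by induction on $i$, that if $5^i$ divides $d$, then
$t_{n+d}=t_n$ for all large $n\notin\psi^i(\N)$. This is vacuous for $i=0$. Let
$i\ge1$. If $n\notin\psi(\N)$, both letters equal $1$. Otherwise $n=\psi(m)$
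with $m\notin\psi^{i-1}(\N)$, and $n+d=\psi(m+2d/5)$, so the induction
hypothesis applies.

For $a>b$, we have $\psi(a)-\psi(b)-\frac13\ge\theta(a-b-\frac13)$. Therefore
at least $\frac23(\theta^i-1)$ integers lie strictly between two consecutive
elements of $\psi^i(\N)$. For $i=j+5$, this exceeds $12\,\theta^{j+1}$. The
first inclusion follows.

Next let $L\ge25$ and $d\in G(L)$. For $n\ge15$, the equality $t_n=0$ forces
$n\equiv0,3\pmod5$. Conversely, $t_n=0$ for all large $n\equiv3,5\pmod{25}$,
because then $n=\psi(m)$ with $m\equiv1,2\pmod{10}$, and $t_m=1$. So every
sufficiently late factor of length $L$ has zeros in both classes $0$ and $3$
modulo $5$. Translation by $d$ must preserve this pair of classes, and hence
$5$ divides $d$.

An interval of length $L$ contains $\psi(m)$ for at least
$L'=2\lfloor L/5\rfloor$ consecutive values of $m$. Since
$\psi(m)+d=\psi(m+2d/5)$, we get $2d/5\in G(L')$. Moreover,
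$L'+3\ge(L+3)/\theta$. It follows by induction on $j$ that
$G(L)\subseteq5^j\N$ whenever $L+3\ge12\,\theta^j$; note that this inequality
implies $L\ge25$ when $j\ge1$.
\end{proof}

\begin{corollary}\label{cor:W11}
The set $\PP_{11}$ is not recognizable in any abstract numeration system.
\end{corollary}

\begin{proof}
Let $p(L)$ be the number of factors of length $L$ of $\mathbf t$. With $j$ as
in Lemma~\ref{lem:rep}, the factors starting at $5^j$ consecutive large
positions are pairwise distinct, so $p(L)\ge5^j$. A factor starting at a
position $x\ge15$ is determined by $x\bmod5$ and by a factor of length
$2\lceil L/5\rceil$, so $p(L)\le5\,p(2\lceil L/5\rceil)+15$. Hence
$p(L)=\Theta(L^\gamma)$. The characteristic word of the heavy integers has
complexity of the same order, since up to a finite prefix it is the image of
$\mathbf t$ under $0\mapsto00000$, $1\mapsto10000$.

The characteristic word of a recognizable set is morphic \cite{RM}. By
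Devyatov's theorem \cite{Devyatov}, the factor complexity of a morphic word is
either $O(L\log L)$ or $\Theta(L^{1+1/r})$ for some integer $r\ge1$. Since
$3/2<\gamma<2$, Lemma~\ref{lem:heavy} gives the result.
\end{proof}

Corollaries~\ref{cor:W4}, \ref{cor:W7}, \ref{cor:poly} and~\ref{cor:W11}
together prove Theorem~\ref{thm:three}.

\subsection{Defining multiplication}

In this subsection, {\em definable} means first-order definable in
$\langle\N,+,\PP_{11}\rangle$. The order, the constants and multiplication by a
constant are definable from addition. The idea is that Lemma~\ref{lem:rep}
links two scales: repetitions of length about $(5/2)^j$ detect divisibility by
about $5^j$. We first extract exact information about base $5$.

\begin{proposition}\label{prop:V}
The relation ``$y$ is a power of $5$ dividing $x$'' is definable. Moreover,
there is a function $f_0:\N\to\N$ such that $f_0(a)=\gamma a+O(1)$ and the map
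$5^a\mapsto5^{f_0(a)}$ is definable.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:W11} and \eqref{eq:nor},
\[
 t_n=1\iff n\ge7\ \text{ and }\ (2n+7,5n+7)\in\PP_{11}.
\]
So the relation $d\in G(L)$ is defined by the formula
\[
 \forall x_0\ \exists x\ge x_0\ \forall i<L\quad t_{x+i}=t_{x+d+i}.
\]
Let $L\ge12$, let $j$ be as in Lemma~\ref{lem:rep}, and let $\lambda(L)$ be the
greatest common divisor of $G(L)$. By that lemma, $\lambda(L)=5^{j'}$ with
$j\le j'\le j+5$. Put $N=5^5$. We claim that
\begin{equation}\label{eq:gcd}
 \lambda(L)\mid x\iff \exists g_0,\ldots,g_N\in G(L)\quad
 x+g_0=g_1+\cdots+g_N.
\end{equation}
The right side clearly implies the left side. Conversely, choose $g\in G(L)$
not divisible by $5^{j'+1}$. If $5^{j'}$ divides $x$, then
$x\equiv cg\pmod{5^{j+5}}$ for some $0\le c<N$. Both $|x-cg|$ and $0$ belong to
$G(L)$, and this gives the required $g_0,\ldots,g_N$.

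Since $N$ is a constant, the right side of \eqref{eq:gcd} is a first-order
formula in $x$ and $L$. Thus $\lambda(L)$, its least positive solution $x$, is
a definable function of $L$. Every $j\ge0$ arises from some $L\ge12$. Therefore
$y$ is a power of $5$ dividing $x$ if and only if
\[
 \exists L\ge12\quad\bigvee_{i=0}^5
 \bigl(\lambda(L)=5^iy\ \wedge\ \lambda(L)\mid5^ix\bigr).
\]
Finally, $\log_5\lambda(L)=\log_\theta L+O(1)$, so we can take
$5^{f_0(a)}=\lambda(5^a+12)$.
\end{proof}

The last step follows a method of Elgot and Rabin \cite{ER}, which Villemaire
\cite{Villemaire} applied to arithmetic with two independent bases. We give the
argument in the form needed here.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a relation on exponents $a,b,\ldots$ definable if the corresponding
relation on $5^a,5^b,\ldots$ is definable. The order, the successor function
and $f_0$ are definable in this sense.

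\smallskip
{\em Finite sets of exponents.} The base-$5$ digit $\delta_a(x)$ of $x$ at
position $a$ equals $c\in\{0,\ldots,4\}$ if and only if $x=u+c\,5^a+v$ with
$u<5^a$ and $5^{a+1}\mid v$. This is definable by Proposition~\ref{prop:V}.
Letting $x$ code the set $\{a\mid\delta_a(x)\ne0\}$, we can quantify over
finite sets of exponents. In particular, we can define congruences of exponents
modulo a constant, and the parity of the rank of an element in a finite set.

\smallskip
{\em Disjoint infinite sets.} The function $f_1=f_0\circ f_0$ satisfies
$f_1(a)=\gamma^2a+O(1)$, and $\gamma^2>2$. Choose an integer $M\ge1$ such that
$f_1(M(q+1))\ge f_1(Mq)+2M$ for all $q$, and put
\[
 f(Mq+i)=f_1(Mq)+2i+1\qquad(0\le i<M).
\]
Then $f$ is definable, $f(a+1)\ge f(a)+2$, and $f(a)>a$. So $f$ is injective,
and the integers $f(a)+1$ are distinct and lie outside its image. Consequently,
the sets
\[
 \Omega_a=\{f^n(f(a)+1)\mid n\ge0\}\qquad(a\in\N)
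\]
are infinite and pairwise disjoint. The relation $b\in\Omega_a$ is definable.
Indeed, it says that $f(a)+1$ belongs to every finite set that contains $b$ and
is closed under taking preimages by $f$.

\smallskip
{\em Finite binary relations.} Let a finite set $\{b_1<\cdots<b_{2n}\}$ code
the relation
\[
 \{(a,a')\mid b_{2i-1}\in\Omega_a\text{ and }b_{2i}\in\Omega_{a'}
 \text{ for some }i\}.
\]
Membership in this relation is definable from the code. Every finite binary
relation has a code, because the sets $\Omega_a$ are infinite and disjoint. So
we can quantify over finite functions on exponents. Addition of exponents is
now definable: $a+b=c$ if and only if there is a function $F$ on
$\{0,\ldots,b\}$ with $F(0)=a$, $F(i+1)=F(i)+1$ for $i<b$, and $F(b)=c$. Using
instead $F(0)=0$ and $F(i+1)=F(i)+a$ defines multiplication of exponents.

\smallskip
{\em From exponents to integers.} An integer $x$ equals an exponent $b$ if and
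only if there are an exponent $n$ with $5^n>x$ and a function $F$ on
$\{0,\ldots,n\}$, with exponents as values, such that
\[
 F(n)=0,\qquad F(a)=5F(a+1)+\delta_a(x)\ \text{ for } a<n,\qquad F(0)=b.
\]
In other words, the map $x\mapsto5^x$ is definable. We have already defined the
set of triples $(5^a,5^b,5^{ab})$, so the relation $xy=z$ is definable.

Every sentence about $\langle\N,+,\times\rangle$ can thus be translated
effectively into an equivalent sentence about $\langle\N,+,\PP_{11}\rangle$.
The theory of the latter structure is therefore undecidable.
\end{proof}

\section{Conclusions}

The approach of \cite{RR} extends to $W^4$ once the Fibonacci system is
replaced by the Pell system. For $W^7$, no abstract numeration system with a
regular language provides an automaton. For $W^{11}$, there is no decision
procedure at all for first-order statements with addition. In fact, since
$\PP_{11}$ is computable, Theorem~\ref{thm:main} shows that the relations
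definable in $\langle\N,+,\PP_{11}\rangle$ are exactly the arithmetical ones.

We have not treated $k=5,6,8,9,10$, so we do not claim that $7$ and $11$ are
the least values at which these two obstructions occur. The other cases of
Larsson's conjecture are not addressed here either. We also leave open whether
the theory of $\langle\N,+,\PP_7\rangle$ is decidable. A decision procedure
would tell which parity patterns occur infinitely often in the sequence
$(e_j)_{j\ge0}$ of \eqref{eq:e}, a question reminiscent of Mahler's problem on
the powers of $3/2$ \cite{Mahler}. Finally, is the theory of
$\langle\N,+,\PP_k\rangle$ undecidable for infinitely many $k$?

\bigskip\hrule\bigskip

\noindent 2020 {\it Mathematics Subject Classification}: Primary 91A46;
Secondary 03B25, 11A67, 68Q45, 68R15.

\noindent {\it Keywords}: Wythoff game, blocking maneuver, rational base
numeration system, Toeplitz word, undecidable theory.

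\end{document}
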